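# A short proof of bias reduction for the one-boosted local quasi-likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Ueki and Fueda (2010) showed that, at an interior point and under smoothness and concavity conditions, one boosting step gives the local constant quasi-likelihood estimator an asymptotic bias of $O(h^4)$ and the asymptotic variance of the kernel $2K-K*K$. We give a short proof by centering the estimator at the population version of the algorithm. The proof has three features: (a) the bias is a deterministic calculation, (b) the variance is that of one sum of independent terms, and (c) the original restriction $h\propto n^{-1/9}$ is relaxed to $h\to0$ and $nh\to\infty$. The exact moments of the estimator need not exist. For a truncated version we obtain the same formulas as exact moments, when $h\propto n^{-1/9}$ and the squared errors are uniformly integrable.

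**Keywords** Bias reduction · Boosting · Kernel regression · Local quasi-likelihood · Twicing

## 1 Introduction

The subject of this paper is kernel regression in quasi-likelihood models (Fan et al. 1995). With bandwidth $h$, the local constant fit has a bias of $O(h^2)$ and a variance of $O\{(nh)^{-1}\}$. Ueki and Fueda (2010) proposed to fit again with the first fit as an offset. Their Theorem 1 states that one such boosting step lowers the bias to $O(h^4)$, and it identifies the constant in the variance.

For least squares, this step is the twicing of Tukey (1977). Stuetzle and Mittal (1979) observed that, on an equispaced design, twicing is asymptotically the same as using the kernel $2K-K*K$. Di Marzio and Taylor (2008) and Park et al. (2009) studied the boosted Nadaraya–Watson estimator, which is linear in the responses. Multiplicative corrections were analyzed by Linton and Nielsen (1994), Jones et al. (1995) and Hengartner et al. (2009). Fan et al. (2009) treated quasi-likelihood with a parametric offset.

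For a general link and variance function, the only proof we know is the original one. It applies the quadratic approximation lemma and splits the variance into three parts. It then expands the second moments of two double sums into fourfold sums, and treats a third double sum by analogy. The bias of the first fit and the return to the scale of the mean are taken from Fan et al. (1995).

We keep the original smoothness, concavity and kernel conditions, and expand once, around the value that the algorithm returns when averages are replaced by expectations. This has three consequences. (a) The bias involves no random variable. (b) Only one double sum occurs, and a crude upper bound disposes of it, so the variance is a single integral. (c) Bias terms never have to be compared with stochastic terms, so $h\to0$ and $nh\to\infty$ suffice. No result on kernel estimators is assumed.

Several ingredients are borrowed. The cancellation in the bias is a nonlinear form of the one in Park et al. (2009, Theorem 2), and the replacement of a sum by a convolution goes back to Stuetzle and Mittal (1979). Expansions around a nonrandom or noise-free pilot appear in Fan et al. (2009) and Hengartner et al. (2009). We locate the zero of a monotone score as in Huber (1964), and bound the double sum by the orthogonality argument of Hoeffding (1948).

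## 2 The one-boosted estimator

### 2.1 The local constant fit

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a real pair $(X,Y)$, where $X$ has density $f$. Write $m(u)=E(Y|X=u)$ and $\sigma^2(u)=\mathrm{var}(Y|X=u)=V\{m(u)\}$, with $V$ known and positive. The link $g$ maps an open interval containing the values of $m$ bijectively onto $\mathbb R$, and the target is $\eta=g(m)$. The quasi-likelihood $Q$ satisfies $\partial Q(m,y)/\partial m=(y-m)/V(m)$. Put

$$q_j(t,y)=\frac{\partial^j}{\partial t^j}Q\{g^{-1}(t),y\},\qquad j=1,2.$$

As in Ueki and Fueda (2010, Sect. 2.1), the kernel $K$ is a symmetric unimodal density, and $K_h(z)=K(z/h)/h$. The local constant fit is

$$\hat\eta_0(u)=g\{\hat m_0(u)\},\qquad \hat m_0(u)=\frac{\sum_iK_h(X_i-u)Y_i}{\sum_iK_h(X_i-u)}.$$

### 2.2 The boosting step

Fix $x$ and write $K_i=K_h(X_i-x)$. Terms with $K_i=0$ are omitted from sums weighted by $K_i$. The one-boosted estimators are

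$$\hat\eta_1(x)=\hat\eta_0(x)+\hat\delta,\qquad \hat m_1(x)=g^{-1}\{\hat\eta_1(x)\},$$

where $\hat\delta$ maximizes $\sum_iK_iQ[g^{-1}\{\hat\eta_0(X_i)+\delta\},Y_i]$ over $\delta\in\mathbb R$. The corresponding score is

$$\Psi_n(\delta)=\frac1n\sum_{i=1}^nK_i\,q_1\{\hat\eta_0(X_i)+\delta,Y_i\}.$$

If $q_2<0$ and some $K_i>0$, then $\Psi_n$ is strictly decreasing, and a zero of $\Psi_n$ is the unique maximizer $\hat\delta$.

### 2.3 The population version of the updating term

Replacing averages by expectations gives, with $*$ denoting convolution,

$$f_h=K_h*f,\qquad m_h=\frac{K_h*(mf)}{f_h},\qquad \eta_h=g(m_h),$$

$$\Psi(\delta)=E\big[K_h(X-x)\,q_1\{\eta_h(X)+\delta,Y\}\big].$$

We shall see that $\Psi$ has a zero $\delta_h$ for small $h$. The population algorithm returns $\eta_h(x)+\delta_h$, so its error is the nonrandom number

$$b_h=\eta_h(x)+\delta_h-\eta(x).$$

## 3 Bias reduction property

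Conditions (i)–(v) of the Appendix are those of Ueki and Fueda (2010), without their assumption $h\propto n^{-1/9}$. In brief, they require a concave quasi-likelihood, four continuous derivatives of $f$, $\eta$ and $g$, a compactly supported kernel, and an interior point $x$ with $f(x)>0$. Let $a_n=(nh)^{-1/2}$, $\varepsilon=Y-m(X)$ and $T_K=2K-K*K$.

**Theorem 1** *Assume* (i)–(v), *$h\to0$ and $nh\to\infty$. Then $\hat\eta_1(x)$ exists with probability tending to one, and*

$$\hat\eta_1(x)-\eta(x)=b_h+L_n+o_p(a_n),\qquad L_n=\frac{g'\{m(x)\}}{nhf(x)}\sum_{i=1}^nT_K\Big(\frac{X_i-x}{h}\Big)\varepsilon_i. \tag{1}$$

*The asymptotic bias is $b_h=O(h^4)$. The term $L_n$ has mean zero, and the asymptotic variance is*

$$\mathrm{var}(L_n)=\sigma^2(x)\frac{g'\{m(x)\}^2}{nhf(x)}\int T_K^2(z)\,dz+o\{(nh)^{-1}\}. \tag{2}$$

*Moreover, $\hat m_1(x)-m(x)=b_h^*+L_n/g'\{m(x)\}+o_p(a_n)$ with a nonrandom $b_h^*=O(h^4)$. Thus $\hat m_1(x)$ has asymptotic bias $O(h^4)$ and asymptotic variance $\mathrm{var}(L_n)/g'\{m(x)\}^2$.*

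Bias and variance here are the moments of the leading terms of a stochastic expansion. They have the same meaning in the original proof, which drops $O_p$ and $o_p$ remainders when taking expectations; see equations (10), (11) and (17) there. Theorem 1 therefore contains the theorem of Ueki and Fueda (2010).

Read as a claim about exact moments, that theorem would be false, as Example 1 below shows. The next result, which is not needed for Theorem 1, gives exact moments after truncation. Fix any $B>|\eta(x)|$. Let $\tilde\eta_1=\hat\eta_1(x)$ if this exists and lies in $[-B,B]$, and $\tilde\eta_1=0$ otherwise. Put $\tilde m_1=g^{-1}(\tilde\eta_1)$.

**Theorem 2** *Under the assumptions of Theorem 1, $\tilde\eta_1$ and $\tilde m_1$ have exact variances $O(a_n^2)$ and exact biases $O(h^4)+o(a_n)$. In particular, the biases are $O(h^4)$ when $h\propto n^{-1/9}$. Suppose also that, for some $h_0>0$,*

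$$\lim_{\ell\to\infty}\ \sup_{|u-x|\le h_0}E\big(\varepsilon^21_{\{|\varepsilon|>\ell\}}\,\big|\,X=u\big)=0. \tag{3}$$

*Then $\mathrm{var}(\tilde\eta_1)$ is given by the right side of* (2), *and $\mathrm{var}(\tilde m_1)=\mathrm{var}(\tilde\eta_1)/g'\{m(x)\}^2+o\{(nh)^{-1}\}$.*

Condition (3) holds whenever a conditional moment of order greater than two is bounded near $x$. This covers the Gaussian, Bernoulli, Poisson and gamma models. Both theorems are proved in the Appendix.

## 4 Illustrations

Two examples explain the form of Theorem 2. In both, $X$ is standard normal, $x=0$, and (i)–(v) hold.

*Example 1* (the untruncated estimator may have no mean) Take $g=\log$ and $V(m)=m^2$, so that $q_2(t,y)=-ye^{-t}$. Let $Y>0$ be independent of $X$, with mean one, variance one and $E\log Y=-\infty$. With positive probability, exactly one $X_i$ lies in $[-2h,2h]$ and it has $K_i>0$. On this event $\hat\eta_1(0)=\log Y_i$. Hence $E|\hat\eta_1(0)|=\infty$ for all $n$ and $h$, whatever value is assigned where the estimator is undefined.

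*Example 2* (condition (3) cannot be omitted) Take the identity link and $V=1$. Given $X=u\ne0$, put $p=e^{-1/|u|}$. Let $Y$ equal each of $\pm p^{-1/2}$ with probability $p/2$, and zero otherwise. Then $\tilde\eta_1=0$ unless some $Y_i$ with $|X_i|\le2h$ is nonzero. Therefore $\mathrm{var}(\tilde\eta_1)\le B^2ne^{-1/(2h)}$, which is $o(a_n^2)$ when $h\propto n^{-1/9}$.

## 5 Concluding remarks

Centering at the population algorithm separates the two halves of the theorem. The fourth derivatives are needed only for the bias, while the variance needs only a first-order expansion. We have considered one boosting step, a scalar covariate and an interior point, as in the original theorem. Further steps would call for a version of (1) that is uniform over a window, which we have not proved.

## Appendix: Proofs

### Proof of Theorem 1

**Preliminary** Put $\rho=\{g'(m)^2V(m)\}^{-1}$. The conditions are:

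- (i) $q_2(t,y)<0$ for all real $t$ and all $y$ in the range of $Y$;
- (ii) $f^{(4)}$, $\eta^{(4)}$, $g^{(4)}$, $V''$ and $\sigma^2$ are continuous;
- (iii) $\rho$, $\sigma^2$ and $g'(m)$ do not vanish on $\mathrm{supp}(f)$;
- (iv) $K$ is a symmetric unimodal density with support $[-1,1]$;
- (v) $x$ is interior to $\mathrm{supp}(f)$.

As in the original theorem, it is understood that $K(0)<\infty$ and $f(x)>0$. Otherwise $\hat\eta_0(X_i)$ or (2) would be undefined.

Write $\gamma=g'\{m(x)\}$, $\lambda=f(x)\rho(x)>0$, $J=[x-2h,x+2h]$ and $\|\phi\|=\sup_{|u-x|\le h}|\phi(u)|$. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. By the chain rule,

$$q_1(t,y)=\frac{y-g^{-1}(t)}{(g'V)\{g^{-1}(t)\}}. \tag{4}$$

So $q_1$ is affine in $y$, with coefficients that are $C^2$ near $t=\eta(x)$. Also $q_1\{\eta(u),m(u)\}=0$ and $q_2\{\eta(u),m(u)\}=-\rho(u)$.

For a function $U$ of $(X,Y)$, which may depend on $n$, define

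$$G_U(u)=\frac1n\sum_{i=1}^nK_h(X_i-u)U_i-E\{K_h(X-u)U\}.$$

**Lemma 1** *If $E(U^2|X)\le s^2$ on $\{X\in J\}$, then $E\|G_U\|^2\le Cs^2a_n^2$, where $C$ does not depend on $U$.*

*Proof* Let $r_i$ be independent fair signs, independent of the data, and let $p>1$. The symmetrization inequality (van der Vaart and Wellner 1996, Lemma 2.3.1) states that

$$E\|G_U\|^p\le2^pE\Big\|\frac1n\sum_iK_h(X_i-\cdot)\,r_iU_i\Big\|^p.$$

Given the data, list the observations with $X_i\in J$ in increasing order of $X_i$, and let $S_1,\dots,S_\nu$ be the partial sums of the $r_iU_i$. Along this list the weights $K_h(X_i-u)$ rise and then fall. Summation by parts therefore bounds the last norm by $2K(0)(nh)^{-1}\max_k|S_k|$. Doob's inequality, $E\max_k|S_k|^p\le\{p/(p-1)\}^pE|S_\nu|^p$, now gives

$$E\|G_U\|^p\le C_p(nh)^{-p}\,E\Big|\sum_ir_iU_i1_{\{X_i\in J\}}\Big|^p. \tag{5}$$

For $p=2$, the last expectation is at most $ns^2P(X\in J)\le Cs^2nh$. ∎

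**Bias** Let $\mu_2=\int z^2K(z)dz$. For $\phi=f$ and $\phi=mf$, Taylor's formula and the symmetry of $K$ give $K_h*\phi=\phi+\frac12\mu_2h^2\phi''+O(h^4)$. Hence, uniformly on $J$,

$$\eta_h=\eta+h^2\beta+O(h^4),\qquad \beta=\mu_2\,g'(m)\big(\tfrac12m''+m'f'/f\big),$$

and $\beta$ is $C^2$ near $x$. We evaluate $\Psi$ at $\delta_0=-h^2\beta(x)$. For $u\in J$,

$$\eta_h(u)+\delta_0-\eta(u)=h^2\beta'(x)(u-x)+O(h^4).$$

This is $O(h^3)$, and $f(u)\rho(u)=\lambda+O(h)$. Therefore

$$q_1\{\eta_h(u)+\delta_0,m(u)\}f(u)=-\lambda h^2\beta'(x)(u-x)+O(h^4).$$

Integration against $K_h(u-x)$ removes the linear term, so $\Psi(\delta_0)=O(h^4)$. Since $\Psi'(\delta)\to-\lambda$ as $(h,\delta)\to(0,0)$, the function $\Psi$ has a zero $\delta_h=\delta_0+O(h^4)$. Consequently

$$b_h=h^2\beta(x)+\delta_0+O(h^4)=O(h^4).$$

**Variance** *Step 1 (the first fit).* We have the identity

$$\hat m_0-m_h=\frac{G_Y-m_hG_1}{f_h+G_1}. \tag{6}$$

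The numerator equals $G_\varepsilon+G_{m(X)-m(x)}+\{m(x)-m_h\}G_1$. By Lemma 1, the first of these terms has norm $O_p(a_n)$ and the other two have norm $O_p(ha_n)$. The denominator is $f(x)+o_p(1)$ in the same norm. Applying $g$, we obtain

$$\|\Delta-N\|=o_p(a_n),\quad\|N\|=O_p(a_n),\qquad\text{where }\ \Delta=\hat\eta_0-\eta_h,\quad N=\frac{\gamma}{f(x)}G_\varepsilon. \tag{7}$$

*Step 2 (the second smoothing is a convolution).* Define weights

$$A_i=-\frac{K_i\,q_2\{\eta(X_i),Y_i\}}{f(X_i)\rho(X_i)}\ge0,$$

with $A_i=0$ if $K_i=0$. They are normalized so that $E\{A_i\phi(X_i)\}=(K_h*\phi)(x)$ exactly, for every bounded $\phi$. Also $EA_i^2=O(h^{-1})$. We claim that

$$\frac1n\sum_iA_i=1+O_p(a_n),\qquad \frac1n\sum_iA_iN(X_i)=(K_h*N)(x)+O_p(a_n^2). \tag{8}$$

The first relation is Chebyshev's inequality. The error in the second is $\gamma/f(x)$ times $n^{-2}\sum_{i,j}H_{ij}$, where

$$H_{ij}=\varepsilon_j\{A_iK_h(X_j-X_i)-(K_h*K_h)(X_j-x)\}.$$

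We have $|H_{ij}|\le Ch^{-1}(1+A_i)\cdot|\varepsilon_j|1_{\{X_j\in J\}}$, where $E(1+A_i)^2=O(h^{-1})$ and $E(\varepsilon_j^21_{\{X_j\in J\}})=O(h)$. Hence $E|H_{11}|=O(h^{-1})$ by the Cauchy–Schwarz inequality, and $EH_{12}^2=O(h^{-2})$ by independence.

For $i\ne j$, $H_{ij}$ has mean zero given either one of its two observations. Two such terms are thus uncorrelated unless they involve the same pair of indices. This proves (8), because

$$E\Big|\frac1{n^2}\sum_{i,j}H_{ij}\Big|\le\frac{E|H_{11}|+(2EH_{12}^2)^{1/2}}{n}=O(a_n^2).$$

*Step 3 (the zero of the score).* Put $Z=q_1\{\eta_h(X)+\delta_h,Y\}$. Since $\Psi(\delta_h)=0$, we have $n^{-1}\sum_iK_iZ_i=G_Z(x)$. The mean value theorem gives

$$\Psi_n(\delta_h+t)=G_Z(x)+\frac1n\sum_iK_i\,q_2(\xi_i,Y_i)\{\Delta(X_i)+t\}, \tag{9}$$

where $|\xi_i-\eta(x)|\le\|\Delta\|+|t|+o(1)$.

By (4), $|Z-\gamma\rho(x)\varepsilon|\le o(1)(1+|\varepsilon|)$ uniformly on $\{X\in J\}$. Lemma 1 then yields $G_Z(x)=\lambda N(x)+o_p(a_n)$.

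Now let $t$ be any random variable of order $O_p(a_n)$. As $q_2$ is affine in $y$ with continuous coefficients,

$$|K_iq_2(\xi_i,Y_i)+\lambda A_i|\le o_p(1)\,K_i(1+|Y_i|),$$

with the same $o_p(1)$ for all $i$. The average of the $K_i(1+|Y_i|)$ has bounded mean. By (7), we may therefore replace $K_iq_2(\xi_i,Y_i)$ by $-\lambda A_i$ in (9), and then $\Delta$ by $N$, at a cost of $o_p(a_n)$. With (8), this gives

$$\Psi_n(\delta_h+t)=\lambda(t_n-t)+o_p(a_n),\qquad t_n=N(x)-(K_h*N)(x)=O_p(a_n).$$

Take $t=t_n\pm\kappa a_n$ for any fixed $\kappa>0$. With probability tending to one, $\Psi_n$ has opposite signs at the two points. So $\hat\delta$ exists with probability tending to one, and $\hat\delta=\delta_h+t_n+o_p(a_n)$. Adding $\hat\eta_0(x)=\eta_h(x)+N(x)+o_p(a_n)$, we get

$$\hat\eta_1(x)-\eta(x)=b_h+2N(x)-(K_h*N)(x)+o_p(a_n).$$

This is (1), since $2N(x)-(K_h*N)(x)=L_n$. The summands of $L_n$ are independent and centered, so

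$$\mathrm{var}(L_n)=\frac{\gamma^2}{nhf(x)^2}\int T_K^2(z)\,(\sigma^2f)(x+hz)\,dz.$$

Continuity of $\sigma^2f$ gives (2).

**Bias and variance of $\hat m_1(x)$** Put $b_h^*=g^{-1}\{\eta(x)+b_h\}-m(x)=O(h^4)$. The derivative of $g^{-1}$ is continuous at $\eta(x)$, where it equals $1/\gamma$. By (1) and the mean value theorem, $\hat m_1(x)-m(x)-b_h^*=L_n/\gamma+o_p(a_n)$. ∎

### Proof of Theorem 2

It suffices to dominate the remainders in Theorem 1. Let

$$W=\min_{|s-\eta(x)|\le\tau}\{-q_2(s,Y)\}>0.$$

Since $|W+q_2\{\eta(x),Y\}|\le C\tau(1+|Y|)$ for small $\tau$, we can fix $\tau>0$ such that $E\{K_h(X-x)W\}\ge3\lambda/4$ for large $n$. Let $M$ be the sum of $\|G_U\|$ over $U=1,Y,\varepsilon,Z,W$. Each of these satisfies $|U|\le C(1+|\varepsilon|)$ on $\{X\in J\}$, so $EM^2=O(a_n^2)$ by Lemma 1.

Suppose that $M\le c$, for a sufficiently small constant $c>0$. Then $n^{-1}\sum_iK_iW_i\ge\lambda/2$. By (6), $\hat\eta_0$ exists on $[x-h,x+h]$ and $\|\Delta\|\le CM$. Put $t_0=\|\Delta\|+2M/\lambda$. For $t=\pm t_0$, all the $\xi_i$ in (9) are within $\tau$ of $\eta(x)$, so

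$$\pm\Psi_n(\delta_h\pm t_0)\le M-\frac\lambda2\cdot\frac{2M}\lambda=0.$$

Hence $\hat\delta$ exists and $|\hat\delta-\delta_h|\le t_0\le CM$. For small $c$ no truncation occurs, and

$$|\tilde\eta_1-\eta(x)-b_h|+|\tilde m_1-m(x)-b_h^*|\le CM.$$

The left side is always bounded by a constant. After enlarging $C$, the inequality therefore holds when $M>c$ as well. Also $|L_n|\le3\|N\|\le CM$.

Let $R$ be either $\tilde\eta_1-\eta(x)-b_h-L_n$ or $\tilde m_1-m(x)-b_h^*-L_n/\gamma$. We have shown that $|R|\le CM$, so $R/a_n$ is bounded in $L^2$. It tends to zero in probability by Theorem 1, because $P(M\le c)\to1$. Thus $ER^2=O(a_n^2)$ and $E|R|=o(a_n)$, which proves the first assertion.

Finally, assume (3), and split each $U$ according to whether $|\varepsilon|\le\ell$. The first part is bounded on $\{X\in J\}$. For it, the expectation on the right of (5) with $p=4$ is $O\{nh+(nh)^2\}$, so its contribution to $M/a_n$ is bounded in $L^4$. By Lemma 1 and (3), the contribution of the second part tends to zero in $L^2$ as $\ell\to\infty$, uniformly in $n$. Hence $(M/a_n)^2$ is uniformly integrable, and $ER^2=o(a_n^2)$. The variance formulas follow from (2) and the Cauchy–Schwarz inequality. ∎
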